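# Universal Quantum Speedup for Alpha-Beta Pruning, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpha-beta pruning is the two-player form of Branch-and-Bound. Known quantum algorithms evaluate a game tree of size $N$ with about $\sqrt N$ queries, which alpha-beta already matches when its moves are well ordered. For one-player search, Chakrabarti, Minssen, Yalovetzky and Pistoia gave a *universal* speedup, measured against the number $Q$ of nodes that the classical algorithm visits on the given instance. We determine when alpha-beta admits such a speedup. On trees of depth $d$, the quantum query complexity is $\sqrt Q\,(1+\frac{\log Q}{d})^{(d-1)/2}$ up to a factor $2^{O(d)}$, with matching upper and lower bounds. A classical effective branching factor $B\ge2$ thus becomes $\Theta(\sqrt{B\log B})$. On trees of bounded degree, a polynomial universal speedup exists if and only if $d=O(\log Q)$. In particular, for an absolute constant $\eta>0$, every uniform game tree can be evaluated with $\tilde O(Q^{1-\eta})$ queries, however good its move ordering is. For general game trees, no bound $Q^{1-\epsilon}\,\mathrm{poly}(d)$ is possible.

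## 1 Introduction

Practical tree search owes its performance to pruning, so a quantum algorithm that takes the square root of the unpruned tree may gain nothing. Chakrabarti et al. [1] therefore ask for a *universal* speedup, one that holds against the actual cost of the classical algorithm on every input. They give a near-quadratic one for Branch-and-Bound.

The question is especially pressing for two-player games, where pruning alone can save a square root. This paper answers it for alpha-beta pruning in the query model. Logarithms are to base 2.

### 1.1 Classical Alpha-Beta Pruning

#### 1.1.1 Game Trees

A game tree has depth at most $d\ge1$, and each node has at most $b\ge2$ children. It is given by its root and two oracles:

1. $\mathbf{branch}(v)$ returns the ordered list of children of $v$.
2. $\mathbf{cost}(v)$ returns an integer in $[0,c_{\max}]$ when $v$ is a leaf.

The value of a leaf is its cost. Any other node takes the maximum of its children's values at even depth, and the minimum at odd depth. The task is to find the value of the root.

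Alpha-beta [2] enters each node with a window $(\alpha,\beta)$, initially $(0,c_{\max})$. A leaf returns its cost. A maximizing node searches its children in order with the current window, raising $\alpha$ to any larger result. It returns $\alpha$ once $\alpha\ge\beta$ or no child remains. A minimizing node treats $\beta$ symmetrically. If the search visits $Q$ nodes, $B=Q^{1/d}$ is its *effective branching factor*.

#### 1.1.2 Move-Ordering Heuristics

The move ordering is part of $\mathbf{branch}$. Like the Branch-Local heuristics of [1], it may depend on a node and on the path leading to it. It may also depend on data fixed before the search, such as a trained evaluator or a random seed. On a complete $b$-ary tree, $Q$ ranges from about $b^{d/2}$ to about $b^d$ according to the quality of the ordering [2].

### 1.2 Discussion of Existing Results

Building on Montanaro [3] and on Ambainis and Kokainis [4], the authors of [1] state the following.

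**Theorem 1** ([1]). *If Branch-and-Bound with a Branch-Local heuristic makes $Q$ queries on a tree of depth $d$, a quantum algorithm gives the same guarantee with $\tilde O(\sqrt Q\,d)$ queries.*

The proof finds a subtree of size $O(Q)$ that contains the classical run and has a cheap membership test. For alpha-beta, whether a node is visited depends on the values of entire subgames to its left. Recognizing the visited tree is then another instance of the problem being solved.

The general results for games depend instead on the size of the whole tree. An AND-OR formula of size $N$ takes $O(\sqrt N)$ queries [5, 6, 7], and a min-max tree takes $N^{1/2+o(1)}$ [8]. The shape need not be known in advance.

**Theorem 2** ([4, Theorem 9]). *An AND-OR tree of size at most $N$ and depth $N^{o(1)}$, accessed by local exploration, can be evaluated in quantum time $O(N^{1/2+\epsilon})$ for every $\epsilon>0$.*

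Recent speedups for AND/OR optimization [9] and stochastic games [10] also leave pruning aside. Span programs give bounds in terms of fault counts or effective resistances [11, 12], but these can be of order $Q$ on a well-ordered tree.

One obstruction follows from known results. On complete binary AND-OR trees, a random ordering visits $O(N^{0.754})$ nodes in expectation [13], while $\Omega(\sqrt N)$ quantum queries are necessary [14]. The exponent of $Q$ is therefore at least $0.66$ there. To our knowledge, no exponent below 1 was known even for these trees.

### 1.3 Contributions of This Work

Our algorithms are given $d$, $b$, $c_{\max}$ and a failure probability $\delta\le1/3$. They are not given $Q$. Write

$$\Phi(Q,d)=\sqrt Q\Big(1+\frac{\log Q}{d}\Big)^{(d-1)/2},\qquad \kappa=\log(2c_{\max})\,\log\frac{\log(2c_{\max})\log(4Q)}{\delta}.$$

**Near-quadratic speedup.** The first two theorems match, and their constants are absolute.

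**Theorem 3** (Universal Speedup for Alpha-Beta). *There is a quantum algorithm with the following guarantee. If alpha-beta visits at most $Q$ nodes, then with probability at least $1-\delta$ the algorithm returns the value of the root within $2^{O(d)}\,\Phi(Q,d)\,\kappa$ queries.*

**Theorem 4** (Optimality). *For all $Q,d\ge1$, a bounded-error quantum algorithm that evaluates every tree of depth at most $d$ on which alpha-beta visits at most $Q$ nodes needs $2^{-O(d)}\Phi(Q,d)$ queries. This holds even for $c_{\max}=1$.*

For $B\ge2$ and unrestricted degree, the optimal quantum effective branching factor is therefore $\Theta(\sqrt{B\log B})$. The complexity is $Q^{1/2+o(1)}$ whenever $d=o(\log Q)$.

**Polynomial speedup at every branching factor.** For small $B$, the factor $2^{O(d)}$ cancels the gain in Theorem 3. A different argument covers this range.

**Theorem 5** (Universal Polynomial Speedup). *For every $\rho\ge1$ there are $\eta=\Omega(\rho^{-53})$ and a quantum algorithm with the following guarantee. If alpha-beta visits at most $Q$ nodes and $b^d\le Q^\rho$, then with probability at least $1-\delta$ the algorithm returns the value of the root within $O_\rho(Q^{1-\eta}\kappa)$ queries.*

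This applies to every fixed $b$ and every fixed $B>1$. A complete $b$-ary tree of depth $d\ge2$ has $Q\ge b^{\lfloor d/2\rfloor}\ge b^{d/3}$. Together with Theorem 3 for $d=1$, this gives a single $\eta$ for all complete trees and all move orderings.

**No speedup for deep trees.** The depth restriction in Theorem 5 is necessary.

**Theorem 6** (Limit on Universal Speedup). *For all integers $k\ge2$ and $Q\ge3$, evaluating the binary trees of depth at most $k\log Q$ on which alpha-beta visits at most $Q$ nodes requires $\Omega\big(Q^{1-1/\log(2k)}/k\big)$ quantum queries. This holds even for $c_{\max}=1$.*

Taking $k$ to be a large constant excludes every bound $Q^{1-\epsilon}2^{o(d)}$. Hence Theorem 1 has no two-player analogue.

**Scope.** These are query bounds. The algorithms come from the general adversary bound, and we do not bound their gate counts. The constants in Theorem 5 are far from practical, and the best $\eta$ is located only between $\Omega(\rho^{-53})$ and $O(1/\log\rho)$. Transposition tables and orderings learned during the search are outside the model.

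## 2 Proofs of Results

Section 2.1 collects the quantum tools. Section 2.2 reduces alpha-beta to Boolean search with a budget and states the main technical result, Theorem 7. Section 2.3 derives Theorems 3 and 5 from it, and Section 2.4 proves the lower bounds. Section 2.5 proves Theorem 7.

### 2.1 Quantum Preliminaries

Let $X,Y$ be sets of strings of a common length over a finite alphabet. A *factorization* of $A\in\mathbb R^{X\times Y}$ is a family of vectors such that

$$A_{xy}=\sum_{i:\,x_i\ne y_i}\langle \mathbf u_{x,i},\mathbf v_{y,i}\rangle .$$

The *cost* of row $x$ is $\sum_i\|\mathbf u_{x,i}\|^2$, and that of column $y$ is $\sum_i\|\mathbf v_{y,i}\|^2$. Let $\|A\|$ be the least possible geometric mean of the largest row cost and the largest column cost. This is the filtered $\gamma_2$ norm of [15]. As in [16], we track costs input by input. We write $J$ for the all-ones matrix and $\circ$ for the entrywise product.

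**Primitive 1** (General Adversary Bound [7, 15, 17]). For disjoint $X$ and $Y$, the bounded-error quantum query complexity of distinguishing $X$ from $Y$ is $\Theta(\|J\|)$. The constants are absolute.

A *test of cost $T$* is a rectangle $X'\times Y'$ whose indicator matrix has norm at most $T$. Three rules follow from the definition, by direct sums and tensor products.

- **(F1)** Factorizations can be added or averaged, and their costs add or average.
- **(F2)** Entrywise multiplication by $\langle\xi_x,\zeta_y\rangle$ multiplies the cost of row $x$ by $\|\xi_x\|^2$ and that of column $y$ by $\|\zeta_y\|^2$. In particular, rows and columns can be rescaled or set to zero.
- **(F3)** For any $\lambda>0$, a test of cost $T$ has a factorization that costs at most $\lambda$ on its rows, at most $T^2/\lambda$ on its columns, and nothing elsewhere.

For a partial Boolean function $f$, define

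$$\lambda(f)=\max\sum_{x\sim y}\phi_0(x)\phi_1(y).$$

Here $\phi_a$ ranges over nonnegative unit vectors on $f^{-1}(a)$, and $x\sim y$ means that $x$ and $y$ differ in exactly one bit.

**Primitive 2** (Spectral Adversary Bound [18, 19]). Computing $f$ with bounded error takes $\Omega(\lambda(f))$ quantum queries.

### 2.2 Incremental Game Search Framework

Fix a half-integer $\theta\in(0,c_{\max})$, and let the maximizer win a play if its cost exceeds $\theta$. Put $\mathrm{val}(v)=1$ if the player to move at $v$ can force a win, and $\mathrm{val}(v)=0$ otherwise. Each non-leaf is then the NAND of its children. We call such a tree a *Boolean game*. Its *search* evaluates children in order and stops at the first child of value 0.

The following fact is standard in the theory of null-window search [20].

**Lemma 1.** *For every $\theta$, the search of the Boolean game visits only nodes that alpha-beta visits.*

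*Proof.* We show by induction on depth that alpha-beta enters each such node with $\alpha<\theta<\beta$. At a maximizing node, the Boolean search reaches a child only if all earlier children have minimax value below $\theta$. An alpha-beta call returns at most the maximum of $\alpha$ and the true value [2]. Hence $\alpha$ is still below $\theta$, and no cutoff has occurred. Minimizing nodes are symmetric. ∎

We regard a Boolean game as a string indexed by addresses, which are sequences of child numbers. The *label* at an address says whether the node exists, how many children it has, and its value if it is a leaf. One label query takes $O(d)$ calls to $\mathbf{branch}$ and $\mathbf{cost}$.

**Definition 1** (Budgeted Solver). A *solver with budget $M$* is a quantum algorithm that outputs 0, 1 or "?" and satisfies two conditions.

1. On every game, it outputs the wrong bit with probability at most $1/10$.
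2. If the search visits at most $M$ nodes, it outputs the right bit with probability at least $9/10$.

Let $S_b(h,M)$ be the least number of label queries made by such a solver for games of depth at most $h$ and degree at most $b$.

**Theorem 7** (Budgeted Game Evaluation). *Let $M$ be a power of two.*

*(a) For $h\ge1$, we have $S_b(h,M)\le2^{O(h)}\Phi(M,h)$, uniformly in $b$.*

*(b) There is an absolute constant $c_0$ such that the following holds for every sufficiently large power of two $G$. With $n=G^{52}$, $D=Gn$ and $K=c_0\log D$, and for all $h\ge0$,*

$$S_2(h,M)\le 2^D K^{1+h/D}M^{1-1/n}.$$

### 2.3 Universal Speedup for Alpha-Beta Pruning

> **Algorithm 1: Incremental Quantum Alpha-Beta**
>
> Find the value by binary search, using at most $\ell=\lceil\log(c_{\max}+1)\rceil$ thresholds. Decide the Boolean game of each threshold as follows. For $j=0,1,2,\dots$:
>
> 1. Run the solver with budget $2^j$ independently $O(\log((j+2)\ell/\delta))$ times.
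> 2. If more than half of the runs output the same bit, accept that bit and stop.

**Proof of Theorem 3.** Say that stage $j$ fails if it accepts the wrong bit, or if $2^j\ge Q$ and it accepts no bit. By Lemma 1 and a Chernoff bound, we can make this probability at most $\delta/(\ell(j+2)^2)$. So with probability at least $1-\delta$, every threshold is decided correctly with a budget below $2Q$. The bounds of Theorem 7(a) grow geometrically in $j$, and $\Phi(2Q,d)=O(\Phi(Q,d))$. Summing over stages and thresholds gives the result. ∎

An optimal move costs $\lceil\log b\rceil$ further Boolean games, by binary search over prefixes of the root's list of children.

**Proof of Theorem 5.** We first make each Boolean game binary. A node with more than two children receives two new children, each of which has one new child. These two grandchildren inherit the first and second halves of the original list. Repeating this preserves the values and the order of the search.

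The new depth is $h\le2d\lceil\log b\rceil\le4\rho\log Q$. Each visited new node lies fewer than $2\lceil\log b\rceil$ levels above a visited old node. The search therefore visits at most $4\rho Q\log Q$ nodes.

Take the least $G$ allowed in Theorem 7(b) with $G\ge16\rho\log K$. Then $K^{h/D}\le Q^{1/(4n)}$. As in the previous proof, Algorithm 1 makes $O_\rho(Q^{1-3/(4n)}\kappa\log^2Q)$ oracle calls. We may thus take $\eta=1/(2n)$. Since $G=O(\rho\log\log(4\rho))$, we have $\eta=\Omega(\rho^{-53})$. ∎

### 2.4 Lower Bounds

For $c_{\max}=1$, alpha-beta is left-to-right short-circuit evaluation of an AND-OR formula. Both constructions use a fixed formula, so only $\mathbf{cost}$ carries information.

The gadget in the first proof is a Boolean version of the variable-time search instance of Ambainis, Kokainis and Vihrovs [21]. Alternating it with its dual makes the logarithmic loss recur at every level.

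**Proof of Theorem 4.** For $d=1$ this is the lower bound for unstructured search. Let $r=d-1\ge1$. If $Q<12^r$, then $\Phi(Q,d)=2^{O(d)}$ and the claim is trivial.

Otherwise let $H_n=\sum_{j\le n}1/j$ and $T=3nH_n$, where $n$ is largest subject to $(4T)^r\le Q$. Increasing $n$ by one at most triples $T$. Hence

$$(12T)^r>Q,\qquad H_n=\Omega\Big(1+\frac{\log Q}{d}\Big).\tag{1}$$

*The gadget.* Let $g$ be the OR of the ANDs of the rows of an $n\times n$ bit matrix. Restrict $g$ to the inputs on which short-circuit evaluation reads at most $T$ bits.

Put $p_j=1/(Zj^2)$ for $j\le n$, where $Z\in[1,2]$ normalizes $p$. The mean of $p$ is at most $H_n$. We define two vectors.

- If each row $i$ has a single zero, at position $j_i$, and $\sum_i j_i\le T$, let $\phi_0=\prod_i\sqrt{p_{j_i}}$.
- If row $i$ is all ones, each other row $l$ has a single zero at $j_l$, and $\sum_{l\ne i}j_l\le2nH_n$, let $\phi_1=n^{-1/2}\prod_{l\ne i}\sqrt{p_{j_l}}$.

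Both vectors vanish elsewhere, are supported in the domain of $g$, and have norm at most 1. Placing a zero anywhere in the all-ones row turns an input of the second kind into one of the first kind. By Markov's inequality, $\sum_{l\ne i}j_l\le2nH_n$ has probability at least $1/2$ under $p$. Therefore

$$\lambda(g)\ge\frac{\sqrt n}{2}\sum_j\sqrt{p_j}\ge\frac{\sqrt n\,H_n}{3}=\sqrt{TH_n/27}.$$

*Composition.* We use $\lambda(f\circ g)\ge\lambda(f)\lambda(g)$, for which the usual argument [17, 19] applies to partial functions. Given optimal vectors $\phi_a$ for $f$ and $\psi_a$ for $g$, the vectors

$$(z_1,z_2,\dots)\mapsto\phi_a(g(z_1),g(z_2),\dots)\prod_i\psi_{g(z_i)}(z_i)$$

have unit norm and attain this product.

The dual $g^*(z)=\neg g(\neg z)$ is an AND of ORs with the same evaluation cost and the same $\lambda$. Form $g\circ g^*\circ g\circ\cdots$ with $r$ factors, and merge adjacent gates of equal type. The result is an alternating formula of depth $r+1=d$. Its evaluation reads at most $T^r$ leaves, so it visits at most $(r+2)T^r\le Q$ nodes. By (1), its $\lambda$ is at least $(TH_n/27)^{r/2}\ge2^{-O(d)}\Phi(Q,d)$. Primitive 2 completes the proof. ∎

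**Proof of Theorem 6.** We build formulas $P^a_j$ stating that $j$ bits have parity $a$. The formula $P_1^a$ is a literal, and

$$P^a_j(z_1,\dots,z_j)=\big(z_1\wedge P^{1-a}_{j-1}(z_2,\dots,z_j)\big)\vee\big(\neg z_1\wedge P^{a}_{j-1}(z_2,\dots,z_j)\big).$$

Short-circuit evaluation enters only one of the two recursive subformulas. So $P_k^a$ has depth below $2k$, and its evaluation reads at most $2k$ literals and enters at most $3k$ gates.

Replace each variable by the parity of its own block of $k$ new variables, using $P_k^1$ for positive literals and $P_k^0$ for negative ones. Iterate to $r$ levels. Literals sit at even depth, so the formula remains alternating and binary. It computes the parity of $k^r$ bits and has depth at most $2kr$. On every input, the number of visited nodes is at most

$$(2k)^r+3k\sum_{i<r}(2k)^i\le3(2k)^r.$$

Take $r=\lfloor\log(Q/3)/\log(2k)\rfloor$. The depth is then at most $k\log Q$. A leaf query is a query to one bit, and parity needs $k^r/2$ queries [22]. Finally, $k^r\ge(Q/3)^{1-1/\log(2k)}/k$. ∎

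### 2.5 Construction of Budgeted Solvers

#### 2.5.1 Frames and Tests

A *scale* is a power of two, and $m,m',s$ always denote scales. For a Boolean game $x$, let $Q_x(v)$ be the number of nodes visited by the search started at $v$. Let $q_x(v)$ be the least scale that is at least $Q_x(v)$. We say that $x$ *visits* $v$ if the search from the root does.

The *proof children* of a node of value 0 are all its children. A non-leaf of value 1 has one proof child, its first child of value 0. The children before that one are *misses*. Let $P_x(v)$ consist of $v$ and all nodes reached from it through proof children.

If games $x$ and $y$ have the same children at $v$ and disagree on its value, exactly one child is a proof child in both. They disagree on the value of that child as well.

Fix a solver with budget $m$ for the subgame at $v$. Call $v$ *$m$-easy* in $y$ if this solver outputs $\mathrm{val}_y(v)$ with probability at least $1/2$. This holds whenever $Q_y(v)\le m$.

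**Lemma 2.** *If the solver makes $T$ queries, the following are tests of cost $O(T)$.*

- **(T1)** $\{x: v\text{ is }m\text{-easy},\ \mathrm{val}_x(v)=a\}\times\{y:\mathrm{val}_y(v)\ne a\}$ *for either bit $a$, and its transpose.*
- **(T2)** $\{x:Q_x(v)\le m\}\times\{y: v\text{ is not }m\text{-easy}\}$.

*Proof.* In (T1), output $a$ has probability at least $0.5$ on one side and at most $0.1$ on the other. In (T2), output "?" has probability at most $0.1$ on one side and at least $0.4$ on the other. Amplify and apply Primitive 1. ∎

To build a solver with budget $M$, we first read the labels of all nodes at depth less than some $D\ge1$. If the root is a leaf, we are done. Otherwise we know the shape of the tree down to depth $D$, which we call the *frame*. Its leaves are *terminals*, and its other nodes are *inner*. From now on all games agree with the labels read, and all sets of nodes are restricted to the frame. The count $Q_x(v)$ still refers to the whole game.

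**Assumption 1.** There are a function $t(m)=Am^\gamma$ with $A\ge1$ and $\frac12<\gamma\le1$, a number $G\ge1$ and a scale $\sigma\le M$ such that:

- for each $m\le M$, each terminal has a solver with budget $m$ making at most $t(m)$ queries;
- for each $m<\sigma$, each inner node has a solver with budget $m$ making at most $G\,t(m)$ queries.

The *cap* of a terminal is $M$, and that of an inner node is $\sigma$. Let $r_y(v)$ be the least scale $m$ below the cap for which $v$ is $m$-easy in $y$. If there is none, let $r_y(v)$ be the cap. Put

$$\Lambda(m)=\sum_{m'\le m}\frac{t(m')^2}{m'}=O\Big(\frac{t(m)^2}{(2\gamma-1)\,m}\Big).\tag{2}$$

For a bit $a$, let

$$X=\{x:\mathrm{val}_x(\mathrm{root})=a,\ Q_x(\mathrm{root})\le M\},\qquad Y=\{y:\mathrm{val}_y(\mathrm{root})\ne a\}.$$

It suffices to bound $\|J\|$ on $X\times Y$. Indeed, run the algorithm of Primitive 1 for each $a$, with error $1/20$. Output $a$ if only its algorithm accepts, and "?" otherwise. This satisfies Definition 1.

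#### 2.5.2 Truncation

Games in $Y$ may have arbitrarily long searches. The next lemma replaces each by an initial part of apparent size $O(M)$. Charging a pair of inputs to the place where their classical runs separate is familiar from [23]. Here the length of a run is observed only through the solvers, and we average over the stopping point.

**Lemma 3** (Truncation). *Under Assumption 1, each $y\in Y$ has a set $V_y$ of visited nodes, closed under taking visited children, and weights $\nu_y\ge0$ supported on $V_y$, with the following properties.*

1. *The sum of $r_y$ is at most $17M$ over the terminals of $V_y$, and at most $17DM$ over all of $V_y$.*
2. *The sum of $\nu_y$ along any path from the root is at most 1. In a binary frame, its total is at most $D$.*
3. *Let $\Delta^v_{xy}$ indicate that $x$ visits $v$, that $v\in V_y$, and that $\mathrm{val}_x(v)\ne\mathrm{val}_y(v)$. Let $W_{xy}=\sum_w\nu_y(w)\Delta^w_{xy}$. Then*
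$$\|J\|\le2\|W\|+O\Big(\sqrt{M\Lambda(M)}+G\sqrt{DM\Lambda(\sigma)}\Big).$$

*Proof.* An *event* is a pair $e=(v,m)$. Its weight $\omega_e$ is $\max(1,m/2)$, divided by $D$ if $v$ is inner. The events at $v$ up to scale $m$ thus weigh $m$ or $m/D$ in total. Define

$$E_x=\{(v,m):x\text{ visits }v,\ m\le q_x(v)\},\qquad E_y=\{(v,m):y\text{ visits }v,\ m\le r_y(v)\}.$$

Over any antichain of visited nodes, $q_x$ sums to at most $2M$. The terminals form one antichain and the inner nodes form at most $D$, so $E_x$ weighs at most $4M$.

If $E_y$ weighs less than $16M$, let $V_y$ contain all visited nodes and let $\nu_y$ be the unit mass at the root. Also set $\mu_y=0$. Then $W_{xy}=1$ for every $x$.

Otherwise, order $E_y$ by the preorder of $v$ and then by $m$. Take the shortest prefix of weight at least $16M$. It weighs at most $17M$. Let $\mu_y$ be the probability distribution on this prefix that is proportional to $\omega$. Let $V_y$ contain each visited node $v$ such that the prefix includes all events of $E_y$ at or below $v$. Let $\nu_y(w)$ be the $\mu_y$-mass of the events at or below later siblings of $w$.

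If $\nu_y(w)>0$ in this case, then $w\in V_y$ and $\mathrm{val}_y(w)=1$. Distinct nodes on a path count disjoint sets of events. In a binary frame, each event is counted at most $D$ times. Properties 1 and 2 follow in both cases.

Now fix $x$ and an event $(v,m)$ in the prefix. Exactly one of the following holds.

- The event lies in $E_x$.
- The game $x$ visits $v$, and $q_x(v)<m$.
- The game $x$ does not visit $v$.

Consider the earlier siblings of $v$ and of its ancestors. In the third case exactly one of them is visited by $x$ and has value 0 in $x$. In the other cases none is. Averaging over $\mu_y$ gives $J=R+C+W$, where

$$R_{xy}=\mu_y(E_x),\qquad C_{xy}=\sum_{v,m}[x\text{ visits }v,\ q_x(v)=m]\;\mu_y\{(v,m'):m'>m\}.$$

The identity also holds in columns with $\mu_y=0$.

The entry $R_{xy}$ is the inner product of the vectors $(\sqrt{\omega_e}\,[e\in E_x])_e$ and $(\mu_y(e)/\sqrt{\omega_e})_e$. Their squared norms are at most $4M$ and $1/(16M)$. By (F2), $\|R\|=\|R\circ J\|\le\frac12\|J\|$. Since $X$ and $Y$ are disjoint, $\|J\|$ is finite. Hence $\|J\|\le2\|C\|+2\|W\|$.

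If the $(v,m)$ term of $C$ is nonzero, then $m<r_y(v)$. So $m$ is below the cap, and $v$ is not $m$-easy in $y$. The term is therefore a test (T2) with rescaled columns. Give it row cost $m$. For each $m$, the squares of the rescaling factors sum over $v$ to at most 1.

The terminal terms then cost $2M$ per row and $O(\Lambda(M))$ per column. The inner terms cost $2DM$ per row and $O(G^2\Lambda(\sigma))$ per column. This proves property 3. ∎

The weights in the next lemma are those used for variable-time search with unknown times [24].

**Lemma 4.** *For a terminal $u$, the matrix $\Delta^u$ has a factorization with row costs $O(\Lambda(q_x(u)))$ and column costs $O(r_y(u))$. It has another with row costs $O(q_x(u))$ and column costs $O(\Lambda(M))$.*

*Proof.* Split the nonzero entries according to $m=\min(q_x(u),r_y(u))$. If $q_x(u)=m$, then $u$ is $m$-easy in $x$. Otherwise $r_y(u)=m<q_x(u)\le M$, so $u$ is $m$-easy in $y$. Each part is thus a sum of four tests (T1) of cost $O(t(m))$. Give them column cost $m$ for the first factorization, and row cost $m$ for the second. ∎

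#### 2.5.3 One Level at a Time

**Proof of Theorem 7(a).** At depth 1, read the root and run Grover search for a zero among its first $m$ children. Output 1 if one is found. Otherwise output 0 if there are no further children, and "?" if there are. This gives $S_b(1,m)=O(\sqrt m)$.

Suppose that $S_b(h,m)\le t(m)=Am^\gamma$ for all $m$. For games of depth $h+1$, Assumption 1 holds with $D=G=\sigma=1$.

Two games that disagree at the root disagree on exactly one child that both visit. Hence

$$W_{xy}=\sum_{u\text{ terminal}}\big(\nu_y(\mathrm{root})+\nu_y(u)\big)\Delta^u_{xy},$$

and the coefficients lie in $[0,1]$.

Split each $\Delta^u$ according to which game gives $u$ the value 0. A game visits at most one terminal of value 0. For the part with $\mathrm{val}_x(u)=0$, the first factorization of Lemma 4 therefore costs $O(\Lambda(M))$ per row and $O(M)$ per column in total. For the other part, the second factorization costs $O(M)$ per row and $O(\Lambda(M))$ per column. Lemma 3 and (2) give

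$$S_b(h+1,M)=1+O\big(\sqrt{M\Lambda(M)}\big)=O\big((2\gamma-1)^{-1/2}AM^\gamma\big).$$

By induction, $S_b(h,M)\le2^{O(h)}(2\gamma-1)^{-(h-1)/2}M^\gamma$ for every $\gamma\in(\frac12,1]$. Choose $2\gamma-1=(1+\frac{\log M}{h})^{-1}$. Then $M^\gamma\le2^{h/2}\sqrt M$, and the claim follows. ∎

#### 2.5.4 Many Levels at a Time

**Outline of Proof.** For part (b), we must cross $D$ levels while losing only a factor $O(\log D)$. We follow a disagreement between two games down their common proof path until the search of $x$ has shrunk to size $s$. We then average over $n$ choices of $s$.

Some paths reach a terminal first, and those are paid for by induction on the depth. Along the others, a costly miss is work that the classical search spent outside the proof. The relevant misses lie in disjoint subtrees, so they cannot be common at all $n$ scales. Where they are absent, the move ordering predicts the path and a quadratic saving is available.

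**Proof of Theorem 7(b).** We use induction on $h+\log M$. All implied constants are absolute, and in particular independent of $G$ and $c_0$. We take $G$ large enough that $K\le G$.

If $M<2^{3n}$, running the classical search for $M\le2^D$ steps suffices. Otherwise read the frame of depth $D$, using fewer than $2^D$ queries. By induction, Assumption 1 holds with

$$\gamma=1-1/n,\qquad t(m)=2^DK^{h/D}m^\gamma,\qquad\sigma=M2^{-n}.$$

Here terminals at depth less than $D$ are leaves whose values have already been read. We will prove that

$$\|J\|=O(t(M)\log D).\tag{3}$$

Since $t(M)\ge2^D$, this gives $S_2(h,M)\le c_0\,t(M)\log D=K\,t(M)$ for a suitable $c_0$, which closes the induction.

From here on, all costs and norms are measured in units of $t(M)/M$. Thus $t(m)=m(M/m)^{1/n}$, and

$$t(m)\le8m,\qquad\Lambda(m)=O(m)\qquad\text{for }M2^{-3n}\le m\le M.\tag{4}$$

Because $G^2D^2\le2^n$, Lemma 3 gives $\|J\|\le2\|W\|+O(M)$. It remains to show that $\|W\|=O(M\log D)$.

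**Step 1: Light nodes.** Call $w$ *heavy* in $x$ if $x$ visits it and $Q_x(w)>\sigma/2$. Write $W=W^{\rm light}+W^{\rm heavy}$ according to whether $w$ is heavy.

Split each light term by $m=q_x(w)<\sigma$, and use (T1) with row cost $m$. Each row costs $O(DM)$ in total. Each column costs

$$O(G^2\Lambda(\sigma))\sum_w\nu_y(w)^2=O(G^2D\sigma).$$

Hence $\|W^{\rm light}\|=O(GDM2^{-n/2})=O(M)$.

**Step 2: Moving to a cut.** The *core* of $x$ is the union of $P_x(w)$ over all heavy $w$. Let $\mathcal S=\{\sigma/2,\sigma/4,\dots,\sigma/2^n\}$. For $s\in\mathcal S$, define the antichain

$$Z_s(x)=\{z\text{ in the core}:\ Q_x(z)\le s<Q_x(\text{parent of }z)\}.$$

Let $\mathrm{Cut}_s(x)$ consist of $Z_s(x)$ and the core terminals $u$ with $Q_x(u)>s$.

Let $w\in V_y$ be heavy in $x$. If $x$ and $y$ agree at $w$, they agree throughout $P_x(w)\cap P_y(w)$. If they disagree, this intersection is a path from $w$ to a terminal. Every node $v$ on it has $\Delta^v_{xy}=1$, and exactly one lies in $\mathrm{Cut}_s(x)$. Therefore

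$$W^{\rm heavy}_{xy}=\frac1n\sum_{s\in\mathcal S}\sum_v\Theta^v_{xy}\,[v\in\mathrm{Cut}_s(x)]\,\Delta^v_{xy},\tag{5}$$

where

$$\Theta^v_{xy}=\sum_w[w\text{ heavy in }x,\ v\in P_x(w)]\;\nu_y(w)\,[v\in P_y(w)].$$

We claim that $\Theta^v_{xy}=\langle\xi_x,\zeta_y\rangle$ with both squared norms $O(\log D)$. Identify $v$ and its ancestors with their depths. The heavy $w$ with $v\in P_x(w)$ form an interval, which is a disjoint union of $O(\log D)$ dyadic intervals. Let $\xi_x$ be the indicator vector of this collection. For each dyadic interval $I$, put $\zeta_y(I)=\sum_{w\in I}\nu_y(w)[v\in P_y(w)]$. By property 2 of Lemma 3, the intervals of any one length contribute at most 1 to $\|\zeta_y\|^2$. This proves the claim.

By (F2), we may omit $\Theta^v$ when factorizing the terms of (5), at the price of multiplying all costs by $O(\log D)$.

**Step 3: Clean nodes are cheap.** Put $L=G^{16}$ and $k=G^{42}$. Since $k\le2^n$, the bounds (4) hold at every scale between $s/k$ and $M$.

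The *ends* of a node $z$ are its descendants at distance $L$, together with the terminals at or below it at smaller distance. A node $z$ with $Q_x(z)\le s$ is *$s$-clean* in $x$ if both of the following hold.

- **(C1)** Every miss $c$ whose parent is an inner node of $P_x(z)$ has $Q_x(c)\le s/k$.
- **(C2)** Over the ends $p\in P_x(z)$ with $Q_x(p)>s/k$, the sum of $Q_x(p)$ is at most $s/G^5$.

**Proposition 1.** *For each bit $a'$, the rectangle $\{x:z\text{ is }s\text{-clean},\ \mathrm{val}_x(z)=a'\}\times\{y:\mathrm{val}_y(z)\ne a'\}$ is a test of cost $O(s/G^4)$.*

*Proof.* Let $m=s/k$. Each $y$ determines a *line* from $z$ to one of its ends. At a node of value 1 in $y$, the line moves to the proof child. At a node of value 0 it moves to the first child, unless that child is $m$-easy in $y$ and has a sibling. In that event it moves to the second child. The line stays in $P_y(z)$.

For a pair $(x,y)$, let $p$ be the first node of the line at which one of three things happens:

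1. $Q_x(p)\le m$.
2. $Q_x(p)>m$, and $p$ is an end.
3. $Q_x(p)>m$, and the line continues to a child $c\notin P_x(z)$.

Then $p\in P_x(z)\cap P_y(z)$, so the games disagree at $p$.

Fix $p$, the case and, in case 3, the child $c$. The resulting pairs form a rectangle. Its column condition is that the line passes through $p$, and through $c$ in case 3. Its row condition is that $p\in P_x(z)$, that all earlier nodes on the path from $z$ have $Q_x>m$, and that $x$ satisfies the condition of the case. These rectangles partition all pairs.

In case 1, the rectangle is contained in a test (T1) at $p$ with budget $m$.

In case 3, not every child of $p$ is a proof child in $x$. So $\mathrm{val}_x(p)=1$ and $\mathrm{val}_y(p)=0$, and the proof child in $x$ is the sibling $c'$ of $c$. There are two possibilities.

- If $c'$ comes first, the line skipped it, so it is $m$-easy in $y$. The games disagree at $c'$, and the transpose of (T1) applies.
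- If $c$ comes first, it is a miss in $x$, so $Q_x(c)\le m$ by (C1). The line did not skip it, so it is not $m$-easy in $y$, and (T2) applies.

The tests in cases 1 and 3 each cost $O(Gm)$. A column meets $O(L)$ of them. A row meets $O(kL)$ of them, because each level of $P_x(z)$ has fewer than $k$ nodes with $Q_x>m$. Their sum has norm $O(GmL\sqrt k)=O(s/G^4)$.

In case 2, split the rows by $m'=q_x(p)$, which is at most $s/G^5$ by (C2). Use (T1) with row and column costs $O(Gm')$. By (C2), a row costs $O(s/G^4)$ in total. A line has only one end, so a column costs $\sum_{m'\le s/G^5}O(Gm')=O(s/G^4)$. ∎

**Step 4: Most nodes of the cut are clean.** Let $U_s(x)$ be the set of nodes in $Z_s(x)$ that are not $s$-clean.

**Proposition 2.** *Every $x\in X$ satisfies*

$$\frac1n\sum_{s\in\mathcal S}s\,|Z_s(x)|=O(GM),\qquad\frac1n\sum_{s\in\mathcal S}s\,|U_s(x)|=O(M/G^9).$$

*Proof.* The sum of $Q_x$ is at most $M$ over an antichain of visited nodes, and at most $(D+1)M$ over all visited nodes.

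Charge each $z\in Z_s(x)$ to its parent $v$, in the amount $s$. The total charge to $v$ is at most $2\sum_{s<Q_x(v)}s\le4Q_x(v)$. Since $D/n=G$, the first bound follows.

*Failures of (C1).* Consider the misses $c$ that have a parent in the core and satisfy $Q_x(c)\le\sigma/2$. No core node lies at or below such a $c$. Indeed, any heavy ancestor of that node is strictly above $c$, and $c$ is not a proof child. These misses therefore form an antichain.

If $z\in Z_s(x)$ violates (C1), charge $s$ to an offending miss $c$. This miss belongs to the antichain and satisfies $s<kQ_x(c)$. It is charged at most once for each $s$, so its total charge is at most $2kQ_x(c)$. These failures contribute at most $2kM$ to $\sum_s s|U_s(x)|$.

*Failures of (C2).* If $z$ violates (C2), then $s<G^5\sum_pQ_x(p)$, where $p$ ranges over the ends counted in (C2). For fixed $s$, different nodes of $Z_s(x)$ have disjoint subtrees. Let $N_s$ be the set of visited nodes with $s/k<Q_x\le s$. A node belongs to $N_s$ for at most $\log k$ scales $s$.

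The counted ends that are terminals thus contribute at most $M\log k$ to $\sum_s\sum_z\sum_pQ_x(p)$.

Every other counted end lies exactly $L$ levels below its $z$. For each $j=1,\dots,L$, the ancestors $j$ levels above these ends belong to $N_s$, and their total $Q_x$ is at least that of the ends. Different $j$ give disjoint sets. Hence these ends contribute at most

$$\frac1L\sum_s\sum_{v\in N_s}Q_x(v)\le\frac{(D+1)M\log k}{L}.$$

Altogether,

$$\frac1n\sum_ss\,|U_s(x)|=O\Big(\frac{kM}{n}+\frac{G^5DM\log k}{nL}\Big)=O\Big(\frac{M\log G}{G^{10}}\Big),$$

which gives the second bound. ∎

**Step 5: Query complexity.** We split the terms of (5), with $\Theta^v$ omitted, into three groups. All totals below include the factor $1/n$.

*Terminals with $Q_x(u)>s$.* Use the first factorization of Lemma 4. By (4), its row cost is $O(q_x(u))$. By property 1 of Lemma 3, rows and columns both cost $O(M)$ in total.

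*Nodes $z\in Z_s(x)$ with $r_y(z)>s/G^6$.* For rows in which $z$ is $s$-clean, use Proposition 1, at cost $O(s/G^4)$. For the other rows, use (T1) with budget $s$, at cost $O(Gs)$. Give each of these tests column cost $s$. By Proposition 2, a row costs

$$\frac1n\sum_sO\big(G^{-8}s|Z_s(x)|+G^2s|U_s(x)|\big)=O(M/G^7).$$

By property 1 of Lemma 3, a column costs

$$\frac1n\sum_{z\in V_y}\ \sum_{s<G^6r_y(z)}O(s)=O(G^6DM/n)=O(G^7M).$$

*Nodes $z\in Z_s(x)$ with $r_y(z)=m\le s/G^6$.* Here $m$ is below the cap, so $z$ is $m$-easy in $y$. The transpose of (T1) has cost $O(G\,t(m))$. Since $2\gamma\ge5/3$, (4) gives $t(m)^2\le64s^2(m/s)^{5/3}$. Choose column cost $m(m/s)^{1/3}$, so that the row cost is $O(G^2s(m/s)^{1/3})$.

Summing over $m\le s/G^6$, a row pays $O(s)$ for each $z\in Z_s(x)$. By Proposition 2, it pays $O(GM)$ in total. Summing over $s\ge G^6r_y(z)$, a column pays $\frac1n\sum_{z\in V_y}O(r_y(z)/G^2)=O(M/G)$.

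In each group, the product of the row and column bounds is $O(M^2)$. Restoring $\Theta^v$ and adding the three groups gives $\|W^{\rm heavy}\|=O(M\log D)$. Together with Step 1, this proves (3) and completes the proof of Theorem 7. ∎
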